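# Recovering Binary Diffusion Trees from the Distributions They Generate

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine when the latent hierarchy of a binary diffusion tree can be learned from an unlimited sample in fixed dimension. The priors considered have a discount parameter $\alpha<1$, with Neal's Dirichlet diffusion tree at $\alpha=0$ and the binary Pitman–Yor diffusion trees at $\alpha>0$. All parameters are taken as known, and the results hold almost surely under the prior. For the divergence function $c/(1-t)$, the random distribution determines the tree that generated it if and only if $\alpha>0$, whatever the value of $c$ or the dimension. When $\alpha>0$, every branch time, branch mass, and Brownian path can be recovered, even if the distribution has a density. The hierarchy of the individual data points can then be recovered exactly when the distribution is singular. For the Dirichlet diffusion tree, with any continuous positive divergence function of infinite integral, all trees on the first $k$ points give mutually absolutely continuous laws for the infinite data sequence. Every hierarchy on these points therefore keeps positive posterior probability in the limit.

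## 1 Introduction

A diffusion tree is both a prior for an unknown distribution and a model for hierarchical clustering. Neal (2001) had both uses in mind when he introduced the Dirichlet diffusion tree, and the second has been prominent in later work (Neal 2003; Knowles and Ghahramani 2011). It raises a question of identifiability. Each data point is seen once, in a fixed number of dimensions, and all that an infinite sample reveals about the population is its distribution. How much of the tree is contained in this distribution?

One might expect the answer to depend on how much the clusters overlap. I show that, for Neal's divergence functions $c/(1-t)$, it depends only on the branching rule. With any positive Pitman–Yor discount, the distribution determines the whole infinite tree, however great the overlap. With Neal's original rule, no amount of data can rule out any hierarchy, however tight the clusters.

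Both results are due to the very small branches that split continually from every path. When the discount is positive, these branches produce a pole in an analytic function that can be computed from the distribution, and the history of the tree can be read off near this pole. When the discount is zero, they can be reassigned to other paths without detectable effect.

The closest earlier result that I know of is by Barlow and Perkins (1994), who recover the genealogy of super-Brownian motion in dimensions above four. They observe the process at all times, whereas here only the final state is seen. Bertoin (2004) shows that, for certain self-similar fragmentations, counts of small fragments reveal one time-integrated functional of the past. In Bayesian clustering, Miller and Harrison (2014) prove inconsistency for the number of components when data from a finite mixture are fitted with an infinite one. The failure found here occurs for data drawn from the prior itself.

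Several tools are borrowed. Analyticity of martingale limits is due to Biggins (1992), the use of power sums of filtered measures comes from multifractal analysis (Jaffard 1997), and one estimate uses size-biasing as in Lyons, Pemantle, and Peres (1995). The negative result is a form of insertion tolerance, in the sense of Holroyd and Soo (2013).

Section 2 defines the priors and states the theorems. Section 3 proves recovery for positive discount, and Section 4 proves its impossibility otherwise. Section 5 treats the hierarchy of the individual data points. I conclude in Section 6 with the limitations of these results.

## 2 Binary diffusion tree priors

### 2.1 Generation of data points

Fix a dimension $p\ge1$, a discount $\alpha<1$, and a divergence function $a(t)$ that is continuous and positive on $[0,1)$, with $\int_0^1a(t)\,dt=\infty$. The diffusion variance is set to one by scaling.

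The first path, $X_1$, is a Brownian motion in $\mathbb R^p$ started at zero. Each later path begins by following earlier ones. On a segment used by $m$ earlier paths, it diverges at rate
$$a(t)\,\Gamma(m-\alpha)/\Gamma(m+1-2\alpha),$$
and then moves independently. At a branch point where $n_1$ and $n_2$ earlier paths went each way, it chooses with probabilities proportional to $n_1-\alpha$ and $n_2-\alpha$. The data are $x_i=X_i(1)$.

The case $\alpha=0$ is the Dirichlet diffusion tree, and $0<\alpha<1$ is the binary case of the model of Knowles and Ghahramani (2011). The tree structures are those of Aldous's (1996) beta-splitting model with parameter $-1-\alpha$. Apart from a limiting case, these are all the consistent binary trees of Gibbs form (McCullagh, Pitman, and Winkel 2008).

The paths are exchangeable, so they are independent draws from a random probability measure $\mathcal T$ on path space. I call $\mathcal T$ the *population tree*. Its marginal at time one is the random distribution $\mu$. The *sample tree* $T_k$ consists of the tree structure and divergence times of the first $k$ paths.

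### 2.2 Statement of the results

Say that $Y$ *determines* $Z$ if $Z$ is almost surely a measurable function of $Y$. By martingale convergence (Doob 1949), the posterior for $Z$ given $x_1,\ldots,x_n$ converges almost surely to its conditional law given the whole sequence. It is therefore consistent, almost surely under the prior, exactly when the data sequence determines $Z$. The data sequence determines $\mu$, and is independent of $\mathcal T$ given $\mu$.

**Theorem 1.** *Let $0<\alpha<1$ and $a(t)=c/(1-t)$. For every $c>0$ and $p\ge1$, the distribution $\mu$ determines the population tree $\mathcal T$.*

**Theorem 2.** *Let $\alpha\le0$, with any $a$ and $p$ as in Section 2.1, and let $k\ge2$. The laws of $(x_1,x_2,\ldots)$ given $T_k=\tau$ are mutually absolutely continuous for all $\tau$. The limiting posterior for $T_k$ almost surely has the same null sets as the prior, and $\mu$ does not determine $\mathcal T$.*

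**Theorem 3.** *Let $\alpha<1$, $a(t)=c/(1-t)$, and $k\ge3$. The data sequence determines the tree structure of the first $k$ points if and only if $\alpha>0$ and $\mu$ is almost surely singular with respect to Lebesgue measure. In that case it determines the entire paths $X_1,\ldots,X_k$.*

### 2.3 The tree as a system of particles

At time $t<1$, group together the paths that have not separated. Each group is a *particle*, with a position and with a mass equal to its limiting frequency. Put
$$\nu(dx)=\frac{(x(1-x))^{-1-\alpha}}{\Gamma(1-\alpha)}\,dx,\qquad 0<x<1 .$$
By the rules above, $n_1+n_2$ paths split into two specified groups of these sizes at rate
$$a(t)\,\frac{\Gamma(n_1-\alpha)\Gamma(n_2-\alpha)}{\Gamma(1-\alpha)\Gamma(n_1+n_2-2\alpha)}=a(t)\int x^{n_1}(1-x)^{n_2}\,\nu(dx).$$
The groups thus form a time-changed homogeneous fragmentation. Its Poisson construction (Bertoin 2006, Chapter 3) gives the following three standard descriptions.

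*Particles.* The masses sum to one, and particles evolve independently. Each moves as a Brownian motion, and splits in proportions $(x,1-x)$, with $x<1/2$, at rate $a(t)\nu(dx)$. Given all masses and their genealogy, each position at time $t$ is $N(0,tI)$. The restriction of $\mathcal T$ to $[0,t]$ puts the mass of each particle on its ancestral path.

*Tagged lines.* A tagged line chooses a side at every split with probability proportional to mass. Write $W(t)$ for its mass. An expected sum over the particles at time $t$ equals an expectation over the tagged line with weight $W(0)/W(t)$. The line sheds a fraction $x$ of its mass at rate $a(t)(1-x)\nu(dx)$, and the shed particles start independent trees. In particular, when $\alpha=0$,
$$\text{a tagged line sheds mass $m$ at rate } a(t)\,dm/m,\qquad 0<m<W(t). \tag{1}$$

*Conditioning on $T_k=\tau$.* Along a segment carrying $n$ of the $k$ paths, the shed fractions form a Poisson process of intensity $a(t)\,dt\,(1-x)^n\nu(dx)$. At a branch point of $\tau$, mass is divided in $\mathrm{Beta}(n_1-\alpha,n_2-\alpha)$ proportions. These variables and the Brownian motions are independent, and shed particles start independent trees. The points $x_{k+1},x_{k+2},\ldots$ are independent draws from the resulting $\mu$. This defines the conditional law $P_\tau$ for every $\tau$.

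Below, $C$ denotes a constant that may change from line to line. I will often use the inequality of von Bahr and Esseen (1965): for martingale differences $Y_i$ and $1\le\theta\le2$,
$$E\Big|\sum Y_i\Big|^\theta\le C\sum E|Y_i|^\theta. \tag{2}$$

## 3 Recovering the tree when the discount is positive

In this section, $0<\alpha<1$ and $a(t)=c/(1-t)$, and time is measured by $s=-\log(1-t)$. Splits then occur at the constant rate $c\nu$, and the variance remaining at time $s$ is $r_s^2$, where $r_s=e^{-s/2}$. Write $w_i(s)$ and $y_i(s)$ for the masses and positions, and $\mathcal F_s$ for the history.

The proof uses measures $\mu_q$, built like $\mu$ but from the $q$th powers of the masses. I first show that $\mu$ determines $\mu_q$ on an interval of $q$, then continue analytically towards $q=\alpha$, and finally invert a Laplace transform.

### 3.1 Martingales formed from powers of the masses

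For $\operatorname{Re}q>\alpha$, the tagged line gives
$$E\sum_iw_i(s)^q=e^{-s\Phi(q)},\qquad \Phi(q)=c\int_0^1(x-x^q)\,\nu(dx).$$
Expanding the density of $\nu$ at zero shows that $\Phi$ extends meromorphically past $q=\alpha$, where it has a simple pole with negative residue.

On $(\alpha,\infty)$, $\Phi$ is increasing and strictly concave, with $\Phi(1)=0$ and $\Phi(q)/q\to0$ at infinity. Hence $h(q)=q\Phi'(q)-\Phi(q)$ is strictly decreasing and has a unique zero, $q_*>1$. The ratio $\Phi(q)/q$ is strictly increasing on $(\alpha,q_*)$.

Let $\iota=\sqrt{-1}$. For $\xi\in\mathbb R^p$, put $E_i(s)=\exp(\iota\,\xi\cdot y_i(s)-|\xi|^2e^{-s}/2)$, and define the martingale
$$M_s(q,\xi)=e^{s\Phi(q)}\sum_iw_i(s)^qE_i(s).$$
Also define
$$N_s(q)=\int_0^s\sum_iw_i(u)^qE_i(u)\,\iota\,\xi\cdot dy_i(u)\;+\;\sum\nolimits^{\rm comp}w^q\big(x^q+(1-x)^q-1\big)E .$$
The last term is the compensated sum over splits up to time $s$, with $w$ and $E$ referring to the particle that splits.

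For $x<1/2$, we have $|x^q+(1-x)^q-1|\le C(x^{\operatorname{Re}q}+x)$, which is square integrable under $\nu$ when $2\operatorname{Re}q>\alpha$. By the Itô isometry, $N_s(q)$ is therefore an $L^2$-valued analytic function on the larger half-plane $\operatorname{Re}q>\alpha/2$. Locally uniformly there,
$$E|N_s(q)|^2\le C\int_0^se^{-u\Phi(2\operatorname{Re}q)}\,du\le Ce^{Cs}. \tag{3}$$
For real $q>\alpha$, Itô's formula gives
$$M_s(q,\xi)=e^{-|\xi|^2/2}+\int_0^se^{u\Phi(q)}\,dN_u(q). \tag{4}$$
To justify this for infinitely many particles, replace $w^q$ by $f(w)=w^q\chi(w/\epsilon)$, with $\chi$ a smooth cutoff vanishing near zero. Only finitely many particles then contribute. The bound $|f(xw)+f((1-x)w)-f(w)|\le Cw^q(x^q+x)$ holds uniformly in $\epsilon$, so the drift converges in $L^1$ and the martingale terms converge in $L^2$ as $\epsilon\to0$.

**Lemma 1.** *For $\alpha<q<q_*$, $M_s(q,\xi)$ converges in $L^\rho$ whenever $1<\rho\le2$ and $\rho q<q_*$. The limit $M(q,\xi)$ is an $L^1$-valued analytic function of $q$ on $(\alpha,q_*)$.*

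*Proof.* By (3) and (4) with $\xi=0$, $\sum_iw_i(1)^q$ is in $L^2$ for real $q>\alpha$. For complex $q$, given $\mathcal F_k$, the increment $M_{k+1}-M_k$ is thus a sum of independent centred terms whose $L^2$ norms are at most $C|w_i(k)^qe^{k\Phi(q)}|$. By (2),
$$E|M_{k+1}-M_k|^\rho\le C\exp\big(-k[\Phi(\rho\operatorname{Re}q)-\rho\operatorname{Re}\Phi(q)]\big).$$
The bracket is positive for real $q$ with $\rho q<q_*$, and hence also in a complex neighbourhood. The analytic functions $M_k$ converge uniformly on a smaller neighbourhood. ∎

For $1\le q<q_*$, the measures
$$\mu_{q,s}=e^{s\Phi(q)}\sum_iw_i(s)^q\,N(y_i(s),r_s^2I)$$
form a uniformly integrable martingale with mean $N(0,I)$. They converge weakly to a measure $\mu_q$ whose Fourier transform is $M(q,\cdot)$, and $\mu_1=\mu$. By the branching property, $\mu_q$ is the sum over particles at time $k$ of independent copies of itself, each mapped by $y\mapsto y_i(k)+r_ky$ and multiplied by $w_i(k)^qe^{k\Phi(q)}$.

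### 3.2 Passing from one power to a higher one

**Lemma 2.** *Let $q\ge1$, $1<\gamma\le2$, and $q'=\gamma q<q_*$. If either $\gamma=2$ or $h(q')<p/2$, then $\mu_q$ determines $\mu_{q'}$.*

*Proof.* Take a nonzero real Schwartz function $\psi$ whose Fourier transform is supported in $1\le|\xi|\le2$. Put $\delta=\Phi(q')/\gamma-\Phi(q)>0$. For an integer $n$ and a signed measure $\sigma$, define
$$\Psi_n\sigma(x)=e^{n\delta}r_n^{-p/\gamma}\int\psi((x-y)/r_n)\,\sigma(dy).$$
Let $U_n=\Psi_n\mu_q$ and $m_n=E\|U_n\|_\gamma^\gamma$, with norms taken in $x$. I will show that $|U_n(x)|^\gamma dx$, deterministically normalized, converges to $\mu_{q'}$.

Put $v_i(k)=w_i(k)^{q'}e^{k\Phi(q')}$. The map $J_{k,i}f(x)=r_k^{-p/\gamma}f((x-y_i(k))/r_k)$ is an isometry of $L^\gamma$. With $\Delta_j=\Psi_j(\mu_{q,1}-\mu_{q,0})$, the branching property gives
$$U_n=\sum_iv_i(k)^{1/\gamma}J_{k,i}U^{(i)}_{n-k}\quad\text{for each }k\ge0, \tag{5}$$
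$$U_n=EU_n+\sum_{k\ge0}\sum_iv_i(k)^{1/\gamma}J_{k,i}\Delta^{(k,i)}_{n-k}. \tag{6}$$
Superscripts denote copies that are independent given $\mathcal F_k$. The terms indexed by $k$ in (6) are martingale differences.

Since $q\ge1$, the mass of $\mu_{q,1}$ is at most $e^{\Phi(q)}$. This gives, for $j\le0$, the deterministic bound
$$\|\Delta_j\|_\theta\le C\,r_j^{p/\theta-p/\gamma}e^{-\delta|j|},\qquad1\le\theta\le\infty. \tag{7}$$
The measures $\mu_{q,0}$ and $\mu_{q,1}$ are mixtures of Gaussians of fixed variance, and all moments of $\psi$ vanish. So $\|\Delta_j\|_\theta$ and $\|EU_j\|_\theta$ decay faster than any exponential as $j\to+\infty$, and (7) holds for every $j$.

*Step 1: moment bounds.* Fix $\rho\in(1,2]$ with $\rho q'<q_*$. Independent centred variables in $L^\gamma$ satisfy
$$E\Big\|\sum Y_i\Big\|_\gamma^{\gamma\rho}\le CE\Big(\sum\|Y_i\|_\gamma^\gamma\Big)^\rho,$$
by symmetrization, Kahane's inequality, and the fact that $L^\gamma$ has type $\gamma$ (Ledoux and Talagrand 1991). Apply this to each $k$ in (6), and then use the triangle inequality over $k$. Lemma 1 bounds $\sum_iv_i(k)$ in $L^\rho$, so (7) gives
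$$\sup_{n\ge0}E\|U_n\|_\gamma^{\gamma\rho}<\infty. \tag{8}$$

Applying (2) twice to (6) gives, for $1\le\theta\le2$,
$$E|U_n(x)|^\theta\le C|EU_n(x)|^\theta+C\sum_kE\sum_iv_i(k)^{\theta/\gamma}\big|J_{k,i}\Delta^{(k,i)}_{n-k}(x)\big|^\theta. \tag{9}$$
Take $\theta=\gamma$. The term with index $k\ge1$ is the $N(0,(1-e^{-k})I)$ density convolved with the measure $E|\Delta_{n-k}(y)|^\gamma dy$ contracted by the factor $r_k$. That measure has mass at most $Ce^{-\delta|n-k|}$. The remaining terms tend to zero in $L^1$ and $L^\infty$. Hence
$$\text{the functions }E|U_n(x)|^\gamma,\ n\ge0,\text{ are uniformly bounded, and tight as measures.} \tag{10}$$

*Step 2: different particles do not interfere.* Suppose first that $\gamma=2$, and let $f\in L^2$. For $k\ge1$, the position $y_i(k)$ has a bounded density given the masses. Young's inequality and (7) then bound the mean of $\langle f,J_{k,i}\Delta_{n-k}^{(k,i)}\rangle^2$, given the masses, by $Cr_k^pr_{n-k}^pe^{-2\delta|n-k|}\|f\|_2^2$. By orthogonality in (6),
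$$E\langle f,U_n\rangle^2\le Cr_n^p\|f\|_2^2. \tag{11}$$

Suppose instead that $\gamma<2$. Integrating (9) over $x$, with $\theta$ slightly below $\gamma$, gives
$$E\|U_n\|_\theta^\theta\le o(1)+C\sum_ke^{-k\kappa}e^{-\delta|n-k|/2},\qquad
\kappa=\theta q\left[\frac{p/2+\Phi(\theta q)}{\theta q}-\frac{p/2+\Phi(q')}{q'}\right].$$
The derivative of $(p/2+\Phi(y))/y$ is $(h(y)-p/2)/y^2$, which is negative at $q'$. Thus $\kappa>0$ and $E\|U_n\|_\theta^\theta\to0$. Together with the uniform bound in (10), this yields
$$\int(E|U_n(x)|)^\gamma dx\to0. \tag{12}$$

Now fix $k$ and a bounded Lipschitz function $g$. Condition on $\mathcal F_k$, and put $f_i=J_{k,i}U_{n-k}^{(i)}$. I claim that
$$\int g|U_n|^\gamma-\sum_iv_i(k)\int g|f_i|^\gamma\to0\quad\text{in probability as }n\to\infty. \tag{13}$$
Since $\sum_iv_i(k)^{1/\gamma}<\infty$, the bound (8) reduces this to the case of finitely many terms in (5). If $\gamma=2$, the cross terms $\langle gf_i,f_j\rangle$ tend to zero by independence and (11). If $\gamma<2$, use the inequality
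$$\Big|\,\big|\textstyle\sum z_i\big|^\gamma-\sum|z_i|^\gamma\Big|\le C\sum_{i\ne j}|z_i||z_j|^{\gamma-1},$$
in which $C$ depends on the number of terms. Independence and Hölder's inequality give
$$E\int|f_i||f_j|^{\gamma-1}\le\big\|E|f_i|\big\|_\gamma\;m_{n-k}^{(\gamma-1)/\gamma},$$
which tends to zero by (12). This proves (13).

*Step 3: averaging.* In (13),
$$\int g|f_i|^\gamma=\int g(y_i(k)+r_ky)\,|U^{(i)}_{n-k}(y)|^\gamma dy.$$
Replace $g(y_i(k)+r_ky)$ by $g(y_i(k))$. By (10), the expected total error tends to zero as $k\to\infty$, uniformly in $n\ge k$. Next replace $\|U^{(i)}_{n-k}\|_\gamma^\gamma$ by its mean. By (2) and (8), the $\rho$th moment of this error is at most
$$CE\sum_iv_i(k)^\rho=Ce^{-k(\Phi(\rho q')-\rho\Phi(q'))}\to0.$$
Finally, $\sum_iv_i(k)g(y_i(k))\to\int g\,d\mu_{q'}$. So if $k(n)\to\infty$ slowly enough,
$$\int g|U_n|^\gamma-m_{n-k(n)}\int g\,d\mu_{q'}\to0\quad\text{in probability.}$$
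Since $U_n$ is a function of $\mu_q$, it remains only to bound $m_n$ away from zero.

*Step 4: the limit does not vanish.* The term $k=n$ in (6) is $Z_n=E[U_n|\mathcal F_{n+1}]-E[U_n|\mathcal F_n]$, so $m_n\ge2^{-\gamma}E\|Z_n\|_\gamma^\gamma$. Put $b_i(x)=v_i(n)|J_{n,i}\Delta_0^{(n,i)}(x)|^\gamma$. Then
$$E\int\sum_ib_i=E\|\Delta_0\|_\gamma^\gamma=:d.$$
We have $d>0$, since (4) shows that $M_1(q,\xi)$ has positive variance for $\xi\ne0$. If $\gamma=2$, then $E\|Z_n\|_2^2=d$ and the proof is complete.

If $\gamma<2$, the Marcinkiewicz–Zygmund inequality gives $E|Z_n(x)|^\gamma\ge C^{-1}E\max_ib_i(x)$. Therefore
$$m_n\ge\frac1C\,E\int\frac{\sum_ib_i^2}{\sum_jb_j}=\frac dC\,E^*\!\left[\frac{b_i(x)}{\sum_jb_j(x)}\right], \tag{14}$$
where $E^*$ refers to the joint law of the system, a particle $i$, and a point $x$, weighted by $b_i(x)/d$.

Under this law, let $v(0),\ldots,v(n)$ be the weights of the ancestors of $i$. The variables $\log(v(k)/v(k+1))$ are independent and identically distributed, with mean $-E\sum_jv_j(1)\log v_j(1)=h(q')$. Also $b_i(x)=v(n)r_n^{-p}\zeta$, where $\zeta>0$ has a law that does not depend on $n$.

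Condition on $x$, on $\zeta$, on the ancestors at integer times, and, for each $k<n$, on the other descendants at time $k+1$ of the ancestor at time $k$. These other descendants evolve according to the original law, and their total weight is at most $e^{\Phi(q')}v(k)$. One of weight $v$ contributes at most $Cvr_k^{-p}$ to the conditional mean of $\sum_jb_j(x)$. For $k+1<n$, this holds because its further displacements have Gaussian density at most $Cr_k^{-p}$. For $k+1=n$, it holds because $\Delta_0$ is bounded. The conditional mean of $\sum_{j\ne i}b_j(x)/b_i(x)$ is therefore at most
$$C\zeta^{-1}\sum_{k<n}\frac{v(k)}{v(n)}\,e^{-p(n-k)/2}.$$
Since $h(q')<p/2$, the law of large numbers, applied to the steps in reverse order, shows that this is tight in $n$. So (14) is bounded away from zero. ∎

Apply Lemma 2 with $\gamma=2$ until reaching the power of two, $q$, with $q<q_*\le2q$. Since $h(q_*)=0$, one more application gives $\mu_{q'}$ for all $q'$ in an interval just below $q_*$. The analytic function $M(q,\xi)-E[M(q,\xi)\,|\,\mu]$ vanishes on that interval, and hence identically. We conclude that
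$$\mu\text{ determines }M(q,\xi)\text{ for every }q\in(\alpha,q_*)\text{ and every }\xi. \tag{15}$$

### 3.3 Reading the history at the pole

Fix $\xi\ne0$. Equation (4) resembles a Laplace transform with argument $-\Phi(q)$, except that the process being transformed also depends on $q$. The pole lets us remove this dependence.

The function $-1/\Phi$ has a simple zero at $\alpha$, so it has an analytic local inverse $Q$, with $Q(0)=\alpha$. For large real $\lambda$, we have $Q(1/\lambda)\in(\alpha,1)$ and $\Phi(Q(1/\lambda))=-\lambda$.

Because $\alpha>0$, the pole lies strictly inside the half-plane $\operatorname{Re}q>\alpha/2$ on which $N_s$ is analytic. By (3) and Cauchy's estimates, for small $z$,
$$N_s(Q(z))=\sum_{k\ge0}z^kN_s^{(k)},\qquad\big(E|N_s^{(k)}|^2\big)^{1/2}\le C^{k+1}e^{Cs}.$$
The coefficients are martingales, which we take right-continuous, and $N^{(0)}=N(\alpha)$. Define
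$$\widetilde N_s=N_s(\alpha)+\sum_{k\ge1}\int_0^s\frac{(s-u)^{k-1}}{(k-1)!}\,N_u^{(k)}\,du .$$
This series and its termwise derivative converge absolutely in $L^2$, with bounds of the form $Ce^{Cs}$. Thus $\widetilde N-N(\alpha)$ is almost surely absolutely continuous in $s$.

For large $\lambda$, termwise integration, followed by integration by parts in (4), gives
$$\int_0^\infty e^{-\lambda s}\widetilde N_s\,ds=\int_0^\infty e^{-\lambda s}N_s(Q(1/\lambda))\,ds=\frac{M(Q(1/\lambda),\xi)-e^{-|\xi|^2/2}}{\lambda}.$$
By (15), $\mu$ determines the right side. An absolutely convergent Laplace transform at all large integers determines a right-continuous function, by the Weierstrass theorem in the variable $e^{-s}$. So $\mu$ determines the process $\widetilde N$.

It therefore determines the continuous part of the quadratic variation of $\widetilde N$, taken without complex conjugation. This equals the corresponding quantity for $N(\alpha)$, which is
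$$-|\xi|^2\int_0^se^{-u}\exp(-|\xi|^2e^{-u})\sum_iw_i(u)^{2\alpha}e^{2\iota\xi\cdot y_i(u)}\,du .$$
Differentiating, and letting $\xi$ range over the nonzero rational vectors, we obtain the finite measure $\sum_iw_i(u)^{2\alpha}\delta_{y_i(u)}$ for almost every $u$. For almost every $u$ the positions are distinct, so we obtain all pairs $(w_i(u),y_i(u))$.

The measure $\sum_iw_i(u)\delta_{(w_i(u),y_i(u))}$ is the conditional law of the mass and position of a tagged line, so it is weakly right-continuous in $u$. Hence $\mu$ determines the masses and positions at every time.

### 3.4 Linking the particles

It remains to identify ancestors. Almost surely, two lines that have separated never have equal masses, nor later have equal left limits of mass. Indeed, the logarithm of their mass ratio starts at a point that has a density, and its increments are independent of that point. These increments form a pure jump process of bounded variation. The closed range of such a process on a bounded interval is Lebesgue-null, because the variation is arbitrarily small once finitely many jumps are removed. The shifted range therefore misses zero almost surely.

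At most one split occurs at any time $u$. So the collections of masses at $u-$ and at $u$ either agree, or differ by the replacement of one mass with two. In both cases the parents are evident.

Only finitely many distinct lines have mass above any given positive level. On a sufficiently short interval on either side of $u$, their masses stay in disjoint intervals, so they can be followed without ambiguity. By compactness, each particle can be traced uniquely back to time zero. This gives all ancestral paths with their masses, and hence $\mathcal T$. Theorem 1 is proved. ∎

## 4 Why the Dirichlet diffusion tree cannot be recovered

Return to the original time scale, and let $\alpha=0$ until the last part of Section 4.4. Fix a horizon $t<1$. A *tree* with root $z=(u,x)$ and mass $m$ is the particle system on $[u,t]$ started from one such particle. Write $P_{z,m}$ for its law. Let $G(S)$ be the point measure of (mass, position) pairs of a tree or forest $S$ at time $t$. Length along lines is measured by $a(u)\,du$, and is written $a(dz)$ or $|\cdot|$.

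Throughout, $B$ is a "background" tree with a fixed root $(t_0,x_0)$ and a standard exponential mass. I will show that $B$ hides all the trees shed by another path. Each such tree could instead have come from a nearby line of $B$. Moving it there disturbs infinitely many smaller trees, which must be hidden in turn, and the main task is to show that this recursion contracts.

### 4.1 Grafting

For a point $z$ on a line of $B$ and a tree $S$ of mass $m$ rooted there, let $B\oplus S$ be obtained by attaching $S$ and adding $m$ to the masses along the line from the root to $z$. Then $G(B\oplus S)=G(B)+G(S)$. Write $\ominus$ for the inverse operation.

**Lemma 3.** *For measurable $F\ge0$,*
$$E\sum_{(z,S)}F(B\ominus S,z,S)=E\int_Ba(dz)\int_0^\infty\frac{dm}m\int P_{z,m}(dS)\,\Lambda(B,z,m)\,F(B,z,S).$$
*The sum is over all splits of $B$ and both choices of the side $S$. If $z$ is at time $u$, and $w(v)$ is the mass of its ancestor at time $v$, then*
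$$\Lambda(B,z,m)=e^{-m}\Big(1+\frac m{w(t_0)}\Big)\exp\Big(-\int_{t_0}^ua(v)\log\Big(1+\frac m{w(v)}\Big)dv\Big).$$

*Proof.* A particle of mass $W$ splits with a designated side of mass $m$ at rate $a(u)W\,dm/(m(W-m))$. Expressed through a tagged line of initial mass $w$, the left side thus has weight
$$e^{-w}dw\;a(u)\,du\;\frac{dm}m\;\frac{w}{W(u)-m}\qquad\text{on }\{W(u)>m\}.$$
Put $w'=w-m$ and $W'=W-m$. By (1), $W'$ sheds masses below $W'$ at the rates of a tagged line. Shedding a mass between $W'$ and $W'+m$ is excluded on this event, and has rate $a(v)\log(1+m/W'(v))$. So $W'$, with its shed trees, has the law of a tagged line started from $w'$, multiplied by the last factor in $\Lambda$. Finally,
$$e^{-w}\frac{w}{W'(u)}=e^{-w'}\frac{w'}{W'(u)}\cdot e^{-m}\Big(1+\frac m{w'}\Big),$$
and the weight $w'/W'(u)$ turns the tagged line back into a sum over particles. ∎

### 4.2 The background comes close to every point

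The *skeleton* $B_\ell$ consists of the particles of mass at least $e^{-\ell/2}$ at time $t$, together with their genealogy and ancestral paths. It does not record masses at earlier times. Skeletons increase with $\ell$. Grafting or pruning a tree of mass less than $e^{-\ell/2}$ leaves $B_\ell$ unchanged.

Put $\eta=\ell^{-6}$. Let $H_\ell(u,x)$ be the set of points on $B_\ell$ with time in $[u-2\eta,u-\eta]$ and position within $\sqrt\eta$ of $x$.

**Lemma 4.** *Let $K\subset(t_0,t)\times\mathbb R^p$ be compact. With probability $1-O(\ell^{-2})$, we have $|H_\ell(z)|\ge\ell^4$ for every $z\in K$.*

*Proof.* By (1), the fraction of mass that a tagged line retains up to time $t$ has a finite moment of order $-1/2$. For fixed $b>0$, this fraction therefore exceeds $e^{-b\ell}$ except with probability exponentially small in $\ell$.

Consider a particle of mass $w$ over a fixed time interval. While its tagged line has mass above $we^{-b\ell}$, it sheds particles with masses in $(we^{-2b\ell},we^{-b\ell})$ at rate $a(u)b\ell$. Follow a tagged line from each of these. Except with exponentially small probability, the original particle has at least $\ell/C$ descendants of mass at least $we^{-3b\ell}$ at the end of the interval.

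Put $n=3p+13$, and take $t_1>t_0$. Apply the last statement on $n+1$ successive subintervals of $[t_0,t_1]$, with $b=1/(24(n+1))$, keeping $\lceil\ell/C\rceil$ descendants each time. The initial mass exceeds $e^{-\ell/8}$ except with exponentially small probability. By a union bound, with a similar exception, there are $\ell^n$ particles of mass at least $e^{-\ell/4}$ at time $t_1$.

These particles were selected without using positions. With probability $1-O(\ell^{-2})$, all of them lie within $(2(n+3)(t_1-t_0)\log\ell)^{1/2}$ of $x_0$.

Take a grid with polynomially many points, such that each $(u,x)\in K$ has a grid point $(u',x')$ with $u'\le u<u'+\eta$ and $|x'-x|\le\sqrt\eta/2$. If $t_1-t_0$ is small enough, a tagged line from a selected particle stays within $\sqrt\eta/2$ of $x'$ throughout $[u'-2\eta,u']$ with probability at least $\eta^{p/2}/(C\ell)$. Independently, its final mass exceeds $e^{-\ell/2}$ with probability at least $1/2$.

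The lines are independent, and the expected number satisfying both conditions is at least $\ell^{12}/C$. By a Chernoff bound, every grid point has at least $\ell^{11}$ such lines, except with exponentially small probability. Each contributes length at least $\eta/C$. ∎

### 4.3 Small shed trees cannot be detected

A *tree of level $j$* has a random mass with density $1/m$ on $(e^{-j-1},e^{-j})$. Let $\Gamma$ be a finite union of continuous space-time paths, compact in $(t_0,t)\times\mathbb R^p$. Let $D(\Gamma)$ be a Poisson forest rooted on $\Gamma$, independent of $B$, with intensity
$$a(dz)\,\min(m^{-1},m^{-2})\,dm\,P_{z,m}(dS). \tag{16}$$
For $\ell\ge0$, let $D_\ell(\Gamma)$ be the part with masses below $e^{-\ell}$. It has on average $|\Gamma|$ trees of each level $j\ge\ell$.

**Lemma 5.** *The laws of $G(B)$ and $G(B)+G(D(\Gamma))$ are mutually absolutely continuous.*

*Proof.* All distances below are total variation distances between laws. Choose $d>0$ so that the closed $d$-neighbourhood $K$ of $\Gamma$ lies in $(t_0,t)\times\mathbb R^p$. For large $\ell$, let $K_\ell$ be the closed $(d-2/\ell)$-neighbourhood of $\Gamma$. Points within $\ell^{-2}$ of $K_\ell$ lie in $K_{\ell+1}$.

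Fix an integer $L$, and let $G^L$ retain only masses above $e^{-L}$. No constant below depends on $L$. Call a random object *$\ell$-admissible* if it is a function of $B_\ell$ and of randomness independent of $B$. It is then also admissible for larger $\ell$.

Let $e_\ell(z)$ be the distance, conditional on $B_\ell$, between $G^L(B)$ and $G^L(B)+G^L(S)$, where $S$ is an independent tree of level $\ell$ rooted at $z$. Put
$$\epsilon_\ell=\sup\{Ee_\ell(Z): Z\in K_\ell\text{ is $\ell$-admissible}\}.$$
Note that $\epsilon_\ell=0$ for $\ell\ge L$.

*Step 1: adding a forest.* Suppose that $(Y,\Gamma')$ is $\ell$-admissible, with $\Gamma'\subset K_\ell$ and $|\Gamma'|\le b$. Then adding $G^L(D_\ell(\Gamma'))$ to the last coordinate of $(B_\ell,Y,G^L(B))$ changes its law by at most
$$b\sum_{j\ge\ell}\epsilon_j. \tag{17}$$
To see this, reveal the roots and levels of the finitely many trees with level below $L$, and add them one at a time. When adding one of level $j$, condition also on $B_j$, on $Y$, and on the trees already added. All of these are $j$-admissible, so the conditional cost is $e_j(z)$. The total is at most $\sum_jE\int_{\Gamma'}e_j(z)\,a(dz)$, which is bounded by (17).

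*Step 2: moving a tree onto the background.* Let $Z=(u,x)\in K_\ell$ be $\ell$-admissible, and let $S$ be a tree of level $j$ rooted at $Z$, where $|j|\le\ell$. Put $H=H_\ell(Z)$. By Lemma 4, $|H|\ge\ell^4$ except with probability $O(\ell^{-2})$. On the exceptional event, nothing is grafted.

Otherwise, choose $z'=(v,x')$ in $H$ uniformly by length. Grow a tree $S'$ of level $j$ from $z'$, but make its tagged line a Brownian bridge ending at an $N(x,\eta I)$ point at time $u+\eta$. Relative to $a(dz)\,m^{-1}dm\,P_{z,m}$, the pair $(z',S')$ has density
$$\varrho(z',S')=\frac{1\{z'\in H,\ e^{-j-1}<m<e^{-j}\}}{|H|}\sum_i\frac{w_i}m\,\frac{\phi_\eta(y_i-x)}{\phi_{u+\eta-v}(y_i-x')}\;\le\;C\ell^{-4}. \tag{18}$$
Here $\phi_\eta$ is the $N(0,\eta I)$ density, and the sum is over the particles of $S'$ at time $u+\eta$. The ratio of Gaussian densities is bounded because $2\eta\le u+\eta-v\le3\eta$ and $|x'-x|\le\sqrt\eta$.

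I claim that the distance between $G^L(B)+G^L(S)$ and $G^L(B\oplus S')$, each taken jointly with $(B_\ell,Z)$, is at most
$$C\ell^{-2}+C\ell^{-6}\sum_{i\ge2\ell}\epsilon_i. \tag{19}$$

Let $\Gamma_1$ be the tagged line of $S$ up to time $u+\eta$. By (1), its shed masses can be generated from a Poisson process of intensity $a(v)\,dv\,dm/m$ on $m<e^{-j}$, accepting a point when it is below the current mass. With probability $1-O(\eta\ell)$, no point exceeds $e^{-2\ell}$. The sum $\Sigma$ of the smaller points has mean $O(\eta e^{-2\ell})$, and they are all accepted if $\Sigma$ is below the initial mass. Subtracting $\Sigma$ from an independent mass of level $j$ changes its law by at most $Ce^j\Sigma$.

So, up to an error of $O(\eta\ell)$ in law,
$$G(S)=G(R)+G(D_{2\ell}(\Gamma_1)),$$
where $R$ is a tree of level $j$ rooted at the end of $\Gamma_1$, independent of the forest given $\Gamma_1$. The same holds for $S'$, with its tagged line $\Gamma_2$. Given $(B_\ell,Z)$, the law of $R$ is the same in both cases, and $R$ is independent of $B$.

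Both lines have length $O(\eta)$. Except with probability $O(\ell^{-2})$, they stay within $\ell^{-2}$ of $Z$, and hence in $K_{2\ell}$. Together with $R$, they are $\ell$-admissible. Step 1, with $Y=(Z,R)$, therefore compares each side with $G^L(B)+G^L(R)$. This proves (19).

*Step 3: a small graft is nearly invisible.* Take $j=\ell$, and condition on $(B_\ell,Z)$ with $|H|\ge\ell^4$. Grafting $S'$ leaves $B_\ell$ unchanged. By Lemma 3, the conditional law of $B\oplus S'$ has density
$$V(B)=\sum_{(z,S)}\frac{\varrho(z,S)}{\Lambda(B\ominus S,z,m)}$$
with respect to that of $B$. In particular, $EV=1$.

Masses on the skeleton are at least $e^{-\ell/2}$, while $m<e^{-\ell}$. So $\Lambda=1+O(e^{-\ell/2})$, and $V_0=\sum\varrho(z,S)$ satisfies $V_0=(1+O(e^{-\ell/2}))V$.

The trees counted in $V_0$ hang from the skeleton and contain no part of it, so grafting $S'$ does not alter them. Thus $V_0(B\oplus S')=V_0(B)+\varrho(z',S')$, and (18) gives
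$$E[VV_0]=EV_0(B\oplus S')\le EV_0+C\ell^{-4}.$$
It follows that $EV^2\le1+C\ell^{-4}$. The distance between $B\oplus S'$ and $B$ is therefore at most $C\ell^{-2}$.

*Step 4: closing the recursion.* Steps 2 and 3 give
$$\epsilon_\ell\le C\ell^{-2}+C\ell^{-6}\sum_{i\ge2\ell}\epsilon_i.$$
Sum this over $\ell\ge\ell_0$. The sum of the $\epsilon_\ell$ is finite, since its terms vanish from $L$ onwards. For large $\ell_0$, the last term can thus be absorbed into the left side, giving
$$\sum_{\ell\ge\ell_0}\epsilon_\ell\le C/\ell_0 ,$$
uniformly in $L$.

Distances for $G^L$ increase to those for $G$ as $L\to\infty$. From (17) we conclude that
$$G(B)+G(D_\ell(\Gamma))\text{ is within distance $C/\ell$ of }G(B). \tag{20}$$
Likewise, let $S$ be a tree of any fixed level $j\in\mathbb Z$, rooted at a fixed point of $\Gamma$. By (19), $G(B)+G(S)$ is within $C\ell^{-2}$ of $G(B\oplus S')$ for all large $\ell$. The law of $B\oplus S'$ is absolutely continuous with respect to that of $B$, by Lemma 3 and the positivity of $\Lambda$. Letting $\ell\to\infty$,
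$$\text{the law of }G(B)+G(S)\text{ is absolutely continuous with respect to that of }G(B). \tag{21}$$

*Step 5: null sets.* Suppose a set is null for $G(B)+G(D(\Gamma))$. The event $D(\Gamma)=D_\ell(\Gamma)$ has positive probability and is independent of $(B,D_\ell(\Gamma))$. So the set is null for $G(B)+G(D_\ell(\Gamma))$ for every $\ell$, and by (20) it is null for $G(B)$.

Conversely, suppose a set is null for $G(B)$. Absolute continuity is preserved by mixing and by adding an independent summand. Repeated use of (21) shows that the set remains null after adding the finitely many trees of $D(\Gamma)$ that are not in $D_\ell(\Gamma)$. By (20), its probability after adding the rest is at most $C/\ell$. This holds for all large $\ell$, so that probability is zero. ∎

### 4.4 Proof of Theorem 2

Call two measures equivalent if they have the same null sets. Given two sample trees, choose $0<\varepsilon<t'<t<1$ so that all their divergence times lie in $(\varepsilon,t')$. Work under $P_\tau$ for either tree. Multiply all masses by an independent standard exponential variable, which does not affect the data.

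Condition on the $k$ spatial paths up to time $t'$. I first show that the joint law of the $k$ masses at time $t'$ and the forest shed before $t'$ is equivalent to the product of Lebesgue measure on $(0,\infty)^k$ and the Poisson law (16) along these paths.

Consider a segment carrying $n$ paths, with initial mass $w$. Its shed fractions have intensity $a(u)\,du\,(1-x)^{n-1}dx/x$. This is equivalent to the intensity for $n=1$ and differs from it by a finite measure, so the two Poisson laws are equivalent.

For $n=1$, generate the shed masses by accepting points of a Poisson process with intensity $a(u)\,du\,dm/m$ on $m<w$. Given the accepted points, the probability that none was rejected is $\exp(-\int a(u)\log(w/W(u))\,du)$, which is positive. No point is rejected exactly when the sum $\Sigma$ of all the points is less than $w$. So the law of the shed forest is equivalent to the Poisson law (16) restricted to $\Sigma<w$.

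If $w$ has a law equivalent to Lebesgue measure, the substitution $w'=w-\Sigma$ shows that the final mass and the shed forest have a law equivalent to the stated product. At a branch point, the beta split turns one such mass into two, with a law equivalent to Lebesgue measure on $(0,\infty)^2$. Induction along the tree proves the claim.

Under the product law, the shed forest consists of two independent parts. One is a Poisson forest $\Pi$ on the common trunk before time $\varepsilon$. The other is $D(\Gamma)$, where $\Gamma$ is the part of the $k$ paths in $[\varepsilon,t']$.

Let $B$ be an independent tree of exponential mass, rooted on the trunk at a uniform time in $(0,\varepsilon)$. Its law has a positive density with respect to the intensity of $\Pi$. By the Mecke formula (Last and Penrose 2018, Chapter 4), the law of $\Pi\cup\{B\}$ has a density with respect to that of $\Pi$, namely the sum of the former density over the trees of $\Pi$. This sum is positive, so the two laws are equivalent. By Lemma 5, applied given the root of $B$, the following therefore have equivalent laws:
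$$G(\Pi)+G(D(\Gamma)),\qquad G(\Pi)+G(B)+G(D(\Gamma)),\qquad G(\Pi)+G(B),\qquad G(\Pi).$$
The last depends on the paths only through the trunk.

Now remove the conditioning on the paths. The trunk on $[0,\varepsilon]$ and the $k$ positions at time $t'$ have a joint law equivalent to Wiener measure times Lebesgue measure, whichever tree is used. Hence the $k$ masses and positions at time $t'$, together with $G$ of the shed forest, have equivalent laws under the two trees.

The data are generated from these quantities by a rule that does not involve $\tau$. One grows independent trees from all the particles, follows a tagged line from each of the $k$ distinguished ones, and samples the remaining points from the resulting $\mu$. The laws of the data are therefore equivalent.

When $\alpha<0$, the argument is much shorter, since $\nu$ is finite. Under $P_\tau$, the number of particles at time $t$ is finite, and takes each value $n\ge k$ with positive probability. List the $k$ distinguished particles first and the others in random order. Given $n$, their masses and positions have a law equivalent to Lebesgue measure on the simplex times $\mathbb R^{np}$. The laws of the data are again equivalent.

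In both cases, the joint law of $T_k$ and the data is thus equivalent to the product of its marginals. This gives the assertion about the limiting posterior.

Finally, if $\mu$ determined $\mathcal T$, the laws of $\mathcal T$ under $P_\tau$ and $P_{\tau'}$ would be equivalent for almost all $\tau$ and $\tau'$. Take $k=2$, so that $\tau$ is a single time. A split at exactly time $\tau$ has probability one under $P_\tau$ and probability zero under $P_{\tau'}$ for $\tau'\ne\tau$. This is a contradiction. ∎

## 5 The hierarchy of the individual data points

Knowing the population tree does not always reveal where a particular data point belongs in it. I now prove Theorem 3. The case $\alpha\le0$ follows from Theorem 2, so let $\alpha>0$, and use the time scale of Section 3.

By Theorem 1, the data determine $\mathcal T$. At a fixed time $s$, write $\mu=\sum_jw_j(s)\mu^{(j)}$, where $\mu^{(j)}$ is the distribution of end points of paths through particle $j$. Given the data, the paths are independent, and path $i$ passes through particle $j$ with probability
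$$w_j(s)\,\frac{d\mu^{(j)}}{d\mu}(x_i). \tag{22}$$
Given $\mathcal F_s$, the $\mu^{(j)}$ are independent affine images of copies of $\mu$, and their means are Gaussian.

Suppose that $\mu$ is almost surely singular. Each $\mu^{(j)}$ is then carried by a Lebesgue-null set, to which each of the others gives expected mass zero. So the $\mu^{(j)}$ are mutually singular, and (22) is zero or one. The data determine the ancestor of $x_i$ at every integer time, and hence its whole path.

Suppose instead that $\mu$ is not almost surely singular. The mean of its absolutely continuous part then has a nonzero density $f$. The decomposition at time $s=1$ expresses $f$ as a Gaussian convolution of a rescaling of itself, so $f>0$ almost everywhere. Let $f_1$ and $f_2$ be the densities of the absolutely continuous parts of $\mu^{(j)}$ for the two largest particles at that time. By conditional independence, $E\int f_1f_2>0$.

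With positive probability, therefore, (22) allows $x_1$ to belong to either of these particles, $x_2$ to the first, and $x_3$ to the second. On this event, two different tree structures for the first three points have positive limiting posterior probability. This proves Theorem 3. ∎

Both alternatives occur for every $\alpha\in(0,1)$ and every $p$, since $\Phi$ is proportional to $c$.

If $\Phi'(1)<p/2$, choose $b$ between these numbers. There are at most $e^{bs}$ particles of mass at least $e^{-bs}$. By the law of large numbers for $-\log W(s)$, their total mass tends to one in probability. Balls of radius $se^{-s/2}$ around them then have $\mu$-mass tending to one in probability, and volume tending to zero. So $\mu$ is singular.

If $\Phi(2)>p/2$, the two-point calculation of Neal (2001, Section 4) applies. Two paths separate at an exponential time of rate $\Phi(2)$, so
$$E\int|\hat\mu(\xi)|^2d\xi=\pi^{p/2}\int_0^\infty\Phi(2)\,e^{(p/2-\Phi(2))s}\,ds<\infty,$$
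and $\mu$ has a density.

## 6 Discussion

For the divergence functions $c/(1-t)$, the Dirichlet diffusion tree lies exactly at the boundary of identifiability. The proofs indicate why. Sums of $q$th powers of the masses diverge at $q=\alpha$, while their fluctuations remain finite for $\operatorname{Re}q>\alpha/2$. The history is recovered from the gap between these two values, which closes at $\alpha=0$.

Theorem 2 does not say that the data are uninformative. The limiting posterior may favour one tree strongly, especially when $p$ is large. It does say that some uncertainty about the hierarchy is permanent, so that a single reported tree is an incomplete summary at any sample size. When $\alpha>0$, the recovery of the population tree survives the addition of Gaussian measurement noise of known variance, since noisy data still determine $\mu$.

Theorem 1 gives no rate of convergence. Its use of analytic continuation suggests that very large samples may be needed, and it says nothing about distributions in a set of prior probability zero. I have also not treated unknown parameters, trees with non-binary splits, or positive discount combined with faster divergence functions such as Neal's $b+c/(1-t)^2$.
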